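# LOWER BOUNDS FOR GOAL REACHING WITHOUT POLICY GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Goal-conditioned supervised learning (GCSL) trains a policy on its own rollouts, each labeled with the state where it ended. The main theorem of Ghosh et al. (2019) says that the resulting log-likelihood, plus a constant, is a lower bound on the probability of reaching a commanded goal. How much is needed to prove this? For the statement as written, a comparison of signs suffices: a probability is nonnegative and a discrete log-likelihood is not positive. One further line, using $e^x\ge 1+x$, gives an explicit constant at least as large as the one in the original argument. Both arguments apply to arbitrary pairs of policies and need none of the trust-region penalty added in the published version of the theorem. We also determine the best constant that is independent of the data-collecting policy.

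## 1 INTRODUCTION

A rollout that misses its goal still shows how to reach the state where it stopped. GCSL turns this into a maximum-likelihood objective $J_{\mathrm{GCSL}}$. Theorem 4.1 of Ghosh et al. (2019) relates that objective to the success probability $J$:

$$J(\pi)\ \ge\ J_{\mathrm{GCSL}}(\pi)+C,\qquad\text{with $C$ independent of $\pi$.}\tag{1}$$

Their argument introduces a surrogate objective, matches its gradient to that of $J$, adds in the failed rollouts, and separates the dynamics from the policy. The gradient step is not valid as written, because the two gradients need only agree at the policy that collected the data (Section 5.1). The published version (Ghosh et al., 2021) uses a trust-region estimate instead, and obtains (1) with an extra penalty term. Can one prove (1) without either device?

The key observation is that zero separates the two objectives:

$$J(\pi)\ \ge\ 0\ \ge\ J_{\mathrm{GCSL}}(\pi).$$

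This is a complete proof of (1), with $C=0$. It also shows that the mere existence of a constant says nothing about learning. A reader may therefore understand the theorem as including the particular constant that the original argument aims for. We prove that stronger reading too, in a single chain of three inequalities.

The contribution of this note is these two short proofs, together with a check that they lose nothing relative to the original. No result from the literature is assumed.

## 2 RELATED WORK

The closest arguments are those of Ghosh et al. (2019; 2021). Theorem 3.1 of the latter subtracts $4T(T-1)\alpha^2$ from the right side of (1), where $T$ is the horizon and $\alpha$ is the largest total variation distance between the action distributions of the new and old policies. Yang et al. (2022) extend the surrogate approach to discounted rewards and weighted relabeling, for policies with full support. These arguments use the nonpositivity of log-probabilities as one step among several, whereas our proof of (1) uses only signs. We know of no published account of this shortcut, although it is elementary enough that others may have noticed it.

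Lower bounds on expected reward by weighted log-likelihoods are standard in expectation-maximization approaches to policy search (Dayan & Hinton, 1997; Kober & Peters, 2009). Le Roux (2016, Lemma 1) derives one by applying $x\ge1+\log x$ to a likelihood ratio, and Qin & Springenberg (2025) use this inequality for supervised training on successful examples. Our explicit constant comes from combining that inequality with the step of Ghosh et al. that adds in the failed rollouts. Neither ingredient is ours.

Tang & Kucukelbir (2021) bound $\log J$ using Jensen's inequality, with relabeled data as the variational distribution. This gives another route to (1), with a different constant that we do not claim to dominate. That constant is $-\infty$ whenever rollouts can end outside the support of the goal distribution. Our proofs need no support condition.

Other work examines the limits of such bounds. Ma et al. (2022) point out that the constants leave the GCSL bound loose even for on-policy data. Eysenbach et al. (2022) show that imitating relabeled data can make a policy worse.

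## 3 PRELIMINARIES

**Goal Reaching** An environment has finite or countable state and action sets $\mathcal S$ and $\mathcal A$, a transition kernel $\mathcal T$, an initial distribution $\rho$, a horizon $T$, and a goal distribution $p$ on $\mathcal S$. This discrete setting is that of the original proof, which sums over trajectories and takes their log-probabilities to be nonpositive.

A policy assigns a probability $\pi(a\mid s,g,h)$ to action $a$, given the state, the goal and the remaining horizon. When commanded to reach $g$, it produces $\tau=(s_0,a_0,\dots,s_T,a_T)$ with probability

$$\pi(\tau\mid g)=D(\tau)\prod_{t=0}^{T}\pi(a_t\mid s_t,g,T-t),\qquad D(\tau)=\rho(s_0)\prod_{t=0}^{T-1}\mathcal T(s_{t+1}\mid s_t,a_t).$$

Its success probability is

$$J(\pi)=\sum_{(g,\tau)\,:\,s_T=g}p(g)\,\pi(\tau\mid g).\tag{2}$$

**Relabeled Likelihood** Fix any data-collecting policy $\pi_{old}$. Throughout, $\mathbb E$ denotes expectation over $g\sim p$ and $\tau\sim\pi_{old}(\cdot\mid g)$. We write $W$ for the success event $\{s_T=g\}$, which has probability $J(\pi_{old})$, and $\mathbb E[X;W]$ for the integral of $X$ over $W$. The GCSL objective is

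$$J_{\mathrm{GCSL}}(\pi)=\mathbb E[\ell_\pi],\qquad \ell_\pi(\tau)=\sum_{t=0}^{T}\log\pi(a_t\mid s_t,s_T,T-t).$$

We allow $\log 0=-\infty$ and abbreviate $\ell_{\pi_{old}}$ to $\ell_{old}$.

## 4 BOUNDING SUCCESS BY RELABELED LIKELIHOOD

### 4.1 THE LOWER BOUND

Relabeling leaves a successful rollout unchanged, so on $W$ the difference $\ell_\pi-\ell_{old}$ is an ordinary log-likelihood ratio. This suggests the constant

$$C_{old}=\mathbb E[\,1-\ell_{old}\,;W\,]\ \ge\ 0 .$$

The following theorem covers both readings of (1) (proof in Appendix A).

**Theorem 4.1.** *For all policies $\pi$ and $\pi_{old}$, the inequality $J(\pi)\ge J_{\mathrm{GCSL}}(\pi)+C$ holds*

*(a) with $C=0$;*

*(b) with $C=C_{old}$, whenever this number is finite.*

Part (a) is the theorem of Ghosh et al. (2019) as stated. Its constant depends on neither policy, so it also applies when $\pi_{old}$ is taken to equal $\pi$. Since $4T(T-1)\alpha^2\ge0$, it implies Theorem 3.1 of Ghosh et al. (2021) as well.

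### 4.2 STRENGTH OF THE CONSTANTS

The original argument uses the surrogate $J_{\mathrm{surr}}(\pi)=\mathbb E[\log\pi(\tau\mid g);W]$ and ends with the constant $C_1+C_2$. There $C_1$ is introduced through the claimed identity $J=J_{\mathrm{surr}}+C_1$, and $C_2$ collects the dynamics terms. Evaluating the claimed identity at $\pi_{old}$ identifies them as

$$C_1=J(\pi_{old})-J_{\mathrm{surr}}(\pi_{old}),\qquad C_2=\mathbb E[\log D].$$

The next two results measure the strength of Theorem 4.1 and play no part in its proof. They are proved in Appendix A.1.

**Proposition 4.2.**

*(i) If $\mathcal A$ is finite, then $C_{old}\le 1+(T+1)\log|\mathcal A|$.*

*(ii) If $C_1$ and $C_2$ are finite, then $C_{old}$ is finite and $C_{old}\ge C_1+C_2$.*

*(iii) At $\pi=\pi_{old}$, the gap in Theorem 4.1(b) is exactly $\mathbb E[-\ell_{old};W^c]$. In particular, it is at most the training loss $-J_{\mathrm{GCSL}}(\pi_{old})$, and it is zero if $J(\pi_{old})=1$.*

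Thus part (b) recovers the original constant, and its on-policy gap is controlled by the supervised loss.

If the constant may not depend on $\pi_{old}$, its best value can be found exactly. Call a policy *goal-blind* if it ignores its goal argument, and let $m$ be the infimum of $J$ over goal-blind policies.

**Proposition 4.3.** *In any given environment, the largest $C$ for which (1) holds for all pairs $(\pi,\pi_{old})$ is $m$. The same is true if (1) is required only for pairs with $\pi=\pi_{old}$.*

When goals are uniform on a finite state set, $m=1/|\mathcal S|$. No argument can then improve the policy-independent constant in part (a) by more than $1/|\mathcal S|$.

## 5 EXAMPLES

Two small environments answer the following questions:

1. Do $J$ and $J_{\mathrm{surr}}$ differ by a constant?
2. Can the bound with $C_{old}$ be tight for a policy that often fails?
3. Can the assumption of discrete actions be dropped?

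### 5.1 A ONE-STEP ENVIRONMENT

Let $\mathcal S=\mathcal A=\{u,v\}$, $T=1$, $s_0=u$ and $p(u)=1$, and let the next state equal the action. For $0<x<1$, define $\pi_x$ as follows. At time $0$ it chooses $u$ with probability $x$ if the goal is $u$, and chooses $v$ if the goal is $v$. At time $1$ it always chooses $u$. With $\pi_{old}=\pi_y$,

$$J(\pi_x)=x,\qquad J_{\mathrm{surr}}(\pi_x)=J_{\mathrm{GCSL}}(\pi_x)=y\log x,\qquad C_{old}=y-y\log y .$$

The difference $J-J_{\mathrm{surr}}=x-y\log x$ is not constant, whether we hold $y$ fixed or set $y=x$. For fixed $y$, its derivative vanishes only at $x=y$. So the identity in the original argument fails.

Theorem 4.1(b) reads $x\ge y+y\log(x/y)$, with equality at $x=y$. Here $C_{old}$ is the best possible constant at every success rate $y$.

### 5.2 CONTINUOUS ACTIONS

Take a single state, so that $J\equiv1$. Let $\mathcal A=(0,1/e)$ and read policies as densities. Let $\pi_{old}$ have density $1/(a\log^2a)$, and let $\pi$ have density proportional to $a^{-1/2}$. Under $\pi_{old}$, the variable $z=-\log a$ has density $z^{-2}$ on $(1,\infty)$, and hence infinite mean. Since $\log\pi(a)$ equals $z/2$ plus a constant, $J_{\mathrm{GCSL}}(\pi)=+\infty$, and (1) fails for every real $C$. The theorem therefore does not extend to action densities without further assumptions.

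## 6 DISCUSSION AND FUTURE WORK

The GCSL lower bound follows from the signs of its two sides, and its quantitative form follows from $e^x\ge1+x$. Both extend to a replay buffer filled by finitely many policies, by averaging over those policies. Both also survive adding relabelings by intermediate states, which contribute only nonpositive terms to the objective.

The bound does not imply policy improvement. It can be loose at $\pi_{old}$, and an update may raise $J_{\mathrm{GCSL}}$ by reducing that slack while $J$ falls, which is consistent with the examples of Eysenbach et al. (2022). Failed rollouts enter the proof only through their sign. Explaining when they help requires further assumptions on the environment or the policy class.

## A PROOF OF THEOREM 4.1

**(a)** Action probabilities are at most one, so $\ell_\pi\le0$. Hence $J(\pi)\ge0\ge J_{\mathrm{GCSL}}(\pi)$. $\square$

**(b)** If $s_T=g$ and $\pi_{old}(\tau\mid g)>0$, then $\pi(\tau\mid g)/\pi_{old}(\tau\mid g)=e^{\ell_\pi-\ell_{old}}$, because $D(\tau)$ cancels. Keeping only these terms of (2) gives

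$$J(\pi)\ \ge\ \mathbb E\big[e^{\ell_\pi-\ell_{old}};W\big]\ \ge\ \mathbb E[\ell_\pi;W]+C_{old}\ \ge\ J_{\mathrm{GCSL}}(\pi)+C_{old}.$$

The second inequality is $e^x\ge1+x$, and the third is $\ell_\pi\le0$. $\square$

### A.1 QUANTIFYING THE CONSTANTS

*Proof of Proposition 4.2.* (i) On $W$, the variable $-\ell_{old}$ equals $Z=-\sum_{t=0}^T\log\pi_{old}(a_t\mid s_t,g,T-t)$. Since $Z\ge0$ everywhere, $C_{old}\le1+\mathbb E[Z]$. The mean of each summand of $Z$ is an average of entropies of distributions on $\mathcal A$, so it is at most $\log|\mathcal A|$.

(ii) We have $J_{\mathrm{surr}}(\pi_{old})=\mathbb E[\ell_{old};W]+\mathbb E[\log D;W]$. Both terms are nonpositive, so both are finite when $C_1$ is. Thus $C_{old}$ is finite, $C_1=C_{old}-\mathbb E[\log D;W]$, and

$$C_1+C_2=C_{old}+\mathbb E[\log D;W^c]\ \le\ C_{old}.$$

(iii) Since $C_{old}=J(\pi_{old})-\mathbb E[\ell_{old};W]$,

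$$J(\pi_{old})-J_{\mathrm{GCSL}}(\pi_{old})-C_{old}=\mathbb E[-\ell_{old};W^c].$$

This is at most $\mathbb E[-\ell_{old}]$, and it vanishes when $W^c$ has probability zero. $\square$

*Proof of Proposition 4.3.* We first show that $C=m$ is valid. For $c\in[0,1]$ and $x\le0$ we have $ce^x\ge c+cx\ge c+x$, and the resulting bound $ce^x\ge c+x$ also holds at $x=-\infty$. The data distribution gives each trajectory $\tau$ probability at most $D(\tau)$. Therefore (2) yields

$$J(\pi)=\sum_\tau D(\tau)\,p(s_T)\,e^{\ell_\pi(\tau)}\ \ge\ \mathbb E\big[p(s_T)\,e^{\ell_\pi}\big]\ \ge\ \mathbb E[p(s_T)]+J_{\mathrm{GCSL}}(\pi).$$

The success probability of a goal-blind policy is the mean of $p(s_T)$ over its rollouts. Let $\mu_g$ be the goal-blind policy that always acts as $\pi_{old}$ does when commanded $g$. Then $\mathbb E[p(s_T)]=\sum_gp(g)J(\mu_g)\ge m$, as required.

Conversely, suppose (1) holds whenever $\pi=\pi_{old}$. Take both to be a deterministic goal-blind policy $\mu$. Every observed action has probability one under any goal label, so $J_{\mathrm{GCSL}}(\mu)=0$ and $C\le J(\mu)$.

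A randomized goal-blind policy can be run by drawing an action for every pair $(s,h)$ independently in advance, because no such pair occurs twice in an episode. Its success probability is therefore an average of those of deterministic goal-blind policies, and so is also at least $C$. Taking the infimum gives $C\le m$. $\square$
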